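\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\T{\intercal}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How slowly can a sign-stable feedback chain contract?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ scalar nodes joined in a line by negative feedback, with
constant asymmetries, gains between fixed positive bounds, and damping
guaranteed only at one end. Such a chain is contracting whatever its
nonlinearities, and its rate is at least $e^{-O(n)}$ if it is time
invariant. We show that under arbitrary time variation the worst rate is
$e^{-\Theta(n\log n)}$. This order is reached by linear chains whose gains
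are smooth, periodic and as close to $1$ as we please. For chains of modules
of dimension at least four, with bounded and uniformly positive matrix
gains, the worst rate is $e^{-\Theta(n^2)}$.
\end{abstract}

\section{Introduction}

The signs of the interactions in a large network are usually easier to
obtain than their strengths, which may moreover change with the environment.
A stability guarantee based on signs survives such changes. Its practical
value, however, depends on how long the network takes to forget a
perturbation, and on how this time grows with the number of nodes.

The theory of sign stability \cite{quirk,jkv} provides such guarantees for
linear time-invariant systems. Using contraction theory \cite{ls}, Angulo
and Slotine \cite{as} treated nonlinear time-varying ``feedback chains''.
When the asymmetries are constant and every node has a negative self-loop,
their metric cancels the interactions exactly, so the rate it certifies is
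unaffected by changes in the gains. The linear theory needs far fewer
self-loops: for a line of nodes, one at an end suffices \cite{jkv}.
Time-varying chains of this kind arise in nonholonomic control
\cite{samson,loria}. Their stability is a matter of observability from the
damped node \cite{morgan}, and structural conditions are known both for
time-varying observability \cite{reissig} and for the placement of dampers
\cite{koerts}. For constant parameters, it is also known that disorder can
make the spectral gap of a boundary-damped chain exponentially small in its
length \cite{becker}. To our knowledge, it has not been asked whether
varying gains can make a feedback chain essentially slower than \emph{every}
choice of constant gains.

In this note we show that they can, and we determine the order of the worst
exponent. A modulation of arbitrarily small amplitude lowers the rate of a
long chain to $e^{-\Theta(n\log n)}$, and no modulation within fixed
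positive bounds does worse. Factorial decay along a lattice is familiar on
bounded time intervals \cite{jaming}, where a signal has not yet had time to
arrive. Here it has to be maintained forever, with gains that never approach
zero or change sign. Section II states the results and Section III proves
them. Section IV discusses time scales, branched networks and modules, and
Section V lists some open questions.

\section{Problem statement and main results}

Consider $n\ge2$ scalar nodes with dynamics
\begin{equation}\label{system}
\dot x_k=f_k(x_{k-1},x_k,x_{k+1},t),\qquad k=1,\dots,n,
\end{equation}
where $x_0=x_{n+1}=0$, and where $f$ and
$a_{kj}=\partial f_k/\partial x_j$ are continuous. In the terminology of
\cite{as}, this is a feedback chain with constant asymmetries if
$a_{k+1,k}=-b_ka_{k,k+1}$ for constants $b_k>0$. If the interactions never
vanish, a constant diagonal change of coordinates makes $b_k=1$ and
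$a_{k,k+1}>0$. We work in these coordinates.

\begin{definition}
For $K>1$, the class $\mathcal C_n(K)$ consists of the systems
\eqref{system} such that, for all $(x,t)$:
\begin{itemize}
\item[(i)] the gains $s_k=a_{k,k+1}=-a_{k+1,k}$ lie in $[1/K,K]$;
\item[(ii)] the self-loops $\alpha_k=-a_{kk}$ lie in $[0,K]$, and
$\alpha_1\ge1/K$.
\end{itemize}
The \emph{rate} of a system is the supremum of the numbers $\lambda$ such
that $|x(t)-x'(t)|=O(e^{-\lambda t})$ as $t\to\infty$ for every pair of
trajectories. The system is \emph{contracting} if its rate is positive.
\end{definition}

No bound is placed on how fast the gains vary. Our objective is to estimate
$\lambda_n(K)$, the infimum of the rates in $\mathcal C_n(K)$.

\begin{theorem}\label{main}
Let $K>1$.
\begin{itemize}
\item[(a)] Every system in $\mathcal C_n(K)$ has rate at least
$(9Kn)^{-4n}$.
\item[(b)] Every time-invariant system in $\mathcal C_n(K)$, linear or not,
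has rate at least $(3K)^{-4n}$.
\item[(c)] There are $c>0$ and $n_0$, depending only on $K$, such that for
each $n\ge n_0$ some system in $\mathcal C_n(K)$ has rate at most $n^{-cn}$.
It can be taken linear, with smooth periodic gains, $\alpha_1=1$ and
$\alpha_2=\dots=\alpha_n=0$.
\end{itemize}
\end{theorem}

\begin{corollary}
For every fixed $K>1$, we have $\lambda_n(K)=e^{-\Theta(n\log n)}$ as
$n\to\infty$.
\end{corollary}

Part (b) is elementary and is included for comparison. Most of the work goes
into part (c). We obtain slow systems from solutions of the \emph{lossless
chain}
\begin{equation}\label{lossless}
\dot x_k=s_k(t)x_{k+1}-s_{k-1}(t)x_{k-1},\qquad k=1,\dots,n,
\end{equation}
that remain very small at node $1$. Note that \eqref{lossless} conserves the
Euclidean norm $|x|$.

\smallskip
\noindent\emph{Example 1:} Let $n$ be odd, with $s_k=K$ for odd $k$ and
$s_k=1/K$ for even $k$. Then \eqref{lossless} has the equilibrium
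$(1,0,K^2,0,\dots,K^{n-1})$. By Lemma~\ref{damp} below, damping node $1$
gives a time-invariant system with rate at most $4nK^{1-n}$. Thus the
exponential order in part (b) cannot be improved.
\smallskip

Our proof of part (c) starts from the identity that, for unit gains and away
from the ends, \eqref{lossless} is solved by the real part of
\begin{equation}\label{plane}
\ii^k e^{k\mu+\ii\nu t},\qquad \nu=2\cosh\mu .
\end{equation}
When $\nu$ is large, this wave loses a factor of about $\nu$ per node on its
way to node $1$. Bounded gains only allow bounded frequencies where the
energy is stored, so the frequency must be raised along the chain. Raising
frequencies to force fast decay is the idea behind the counterexamples of
Pli\'s and Meshkov for elliptic equations \cite{plis,meshkov}. For scalar
nodes it meets an obstruction: at high frequency
$s_kx_{k+1}\approx\dot x_k$, and by Rolle's theorem a periodic function has
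no more zeros than its derivative. We avoid it by bringing the frequency
down to nearly $2$ in a patch of the $(k,t)$ plane. There one extra
oscillation can be inserted, as a wave dislocation \cite{nye}. Repeating
this step raises the frequency to a power of $n$ within $o(n)$ nodes.

\section{Proof of the main result}

The difference $\delta$ of two trajectories satisfies
$\dot\delta=A(t)\delta$, where $A$ is the average of the Jacobian over the
segment joining them. This tridiagonal matrix again satisfies (i) and (ii).
Using the same names for its entries, we have $\|A\|\le3K$ and
\begin{equation}\label{energy}
\frac{d}{dt}|\delta|^2=-2\sum_k\alpha_k\delta_k^2\le-\frac2K\,\delta_1^2 .
\end{equation}

\subsection{Chains of integrators, and the lower bounds.}

We reduce the system to a chain of integrators, in the manner of P\'olya's
factorization \cite{polya}. We then use a sublevel-set argument of van der
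Corput type (see \cite{ccw}).

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $\tau=1/(12K)$ and let $\Gamma(t)$ be the transition matrix from time
$0$. On $[0,\tau]$ we have $\|\Gamma-I\|\le e^{1/4}-1<1/3$. Each leading
$k\times k$ block $\Gamma_k$ is therefore invertible, with
$\|\Gamma_k^{-1}-I\|\le1/2$. Hence $\Gamma=BU$, with $B$ lower triangular,
$U$ upper unitriangular, and
\[
B_{kk}=\frac{\det\Gamma_k}{\det\Gamma_{k-1}}
=\frac1{(\Gamma_k^{-1})_{kk}}\in[2/3,2].
\]
Since $B^{-1}\dot B+\dot UU^{-1}=B^{-1}AB$, the matrix $\dot UU^{-1}$ is the
strictly upper triangular part of $B^{-1}AB$. As $A$ is tridiagonal, its
only nonzero entries are
$\sigma_k=s_kB_{k+1,k+1}/B_{kk}\in[1/(3K),3K]$, in positions $(k,k+1)$.
Thus $w=B^{-1}\delta=U\delta(0)$ satisfies
\[
\dot w_k=\sigma_kw_{k+1}\ \ (k<n),\qquad \dot w_n=0,\qquad
w(0)=\delta(0),\qquad \delta_1=B_{11}w_1 .
\]

Assume $\delta(0)\neq0$, choose $m$ maximizing $|w_m(0)|$, and put
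$\eta=|w_m(0)|/2$. On $[0,\tau]$,
\[
|w_m(t)-w_m(0)|\le2\eta(e^{3K\tau}-1)<\eta ,
\]
so $|w_m|\ge\eta$. By Rolle's theorem $w_{m-j}$ has at most $j$ zeros. For
$j\geq1$, the interval $[0,\tau]$ therefore splits into at most $j$ pieces
on which $w_{m-j}$ is monotone. Put $\theta=\tau/(6Kn^2)$, $G_0=[0,\tau]$
and
\[
G_j=\{t\in G_{j-1}:|w_{m-j}(t)|\ge\eta\theta^j\}.
\]
On $G_{j-1}$ we have $|\dot w_{m-j}|\ge\eta\theta^{j-1}/(3K)$. The integral
of $|\dot w_{m-j}|$ over the set where $|w_{m-j}|<\eta\theta^j$ is at most
$2j\eta\theta^j$. So $G_{j-1}\setminus G_j$ has measure at most $6Kj\theta$,
and $G_{m-1}$ has measure at least $\tau/2$.

On $G_{m-1}$ we have $|\delta_1|\ge\frac23\eta\theta^{n-1}$. Since
$\eta^2\ge|\delta(0)|^2/(4n)$, inequality \eqref{energy} gives
\[
|\delta(\tau)|^2\le\Big(1-\frac{\tau\theta^{2n-2}}{9Kn}\Big)|\delta(0)|^2 .
\]
The same estimate holds from any initial time. As $\theta\ge(9Kn)^{-2}$, the
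rate is at least $\theta^{2n-2}/(18Kn)\ge(9Kn)^{-4n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The time-$\tau$ map is a strict contraction and commutes with the flow. Its
fixed point is therefore an equilibrium that attracts every trajectory. Hence
$A(t)$ converges to the Jacobian $A_*$ at this equilibrium, and it suffices
to bound the eigenvalues of $A_*$. If $A_*v=zv$, then $|z|\le3K$, and row
$k$ gives $|v_{k+1}|\le5K^2\max\{|v_k|,|v_{k-1}|\}$. Thus
$|v|^2\le2(5K^2)^{2n-2}|v_1|^2$, and
$-\re z\ge|v_1|^2/(K|v|^2)\ge(3K)^{-4n}$.
\end{proof}

\subsection{Approximate waves, and how to make them exact.}

We first justify working with the lossless chain. We use a theorem of Davies
and Simon \cite[(1.20)--(1.21)]{ds}: if $M$ is an $n\times n$ matrix with
$\|M\|\le1$ and $v$ is a unit vector, then $M$ has an eigenvalue within
$(4n/\pi)|Mv-v|$ of $1$.

\begin{lemma}\label{damp}
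Suppose that \eqref{lossless}, with measurable $2P$-periodic gains in
$[1/K,K]$, has a $2P$-periodic solution with $|x|=1$ and $|x_1|\le\xi$,
where $0<8nP\xi\le1$. Mollify the gains at a small enough scale and add the
self-loop $\alpha_1=1$. The resulting system is in $\mathcal C_n(K)$ and has
rate at most $4n\xi$.
\end{lemma}

\begin{proof}
The transition matrices of the damped system have norm at most $1$. By
variation of constants, its period map satisfies $|Mx(0)-x(0)|\le2P\xi$.
Mollification preserves the period and the bounds on the gains, and changes
the gains arbitrarily little in $L^1$. So the estimate persists with $3P\xi$
on the right. Then $M$ has an eigenvalue of modulus at least $1-4nP\xi$, and
the rate is at most $-\log(1-4nP\xi)/(2P)\le4n\xi$.
\end{proof}

In the rest of this section, the constants in $O(\cdot)$, $\lesssim$ and
$\asymp$ do not depend on $n,k,t,P$ or $\eps$. Statements about derivatives
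hold almost everywhere.

\begin{definition}
An \emph{$\eps$-wave} consists of Lipschitz $2P$-periodic functions
$Y_k(t)\in\mathbb C\setminus\{0\}$, $\nu_k(t)\ge1$ and
$N_k(t)\in\mathbb R$, for $k=1,\dots,n$, with the following properties. Here
$m_k=|Y_k|$ and $Y_0=Y_{n+1}=N_0=0$.
\begin{itemize}
\item[(W1)] Both $\dot Y_k$ and $Y_{k+1}-Y_{k-1}$ are of the form
$\ii\nu_kY_k(1+O(\eps))$.
\item[(W2)] $\dot\nu_k=O(\eps\nu_k^2)$. For $k<n$,
$\nu_{k+1}=\nu_k(1+O(\eps))$ and $m_{k+1}\asymp\nu_km_k$.
\item[(W3)] $N_k-N_{k-1}=m_k^2(1+O(\eps))$. For $k<n$,
$\dot N_k=2\re(Y_k\overline{Y_{k+1}})+O(\eps m_km_{k+1})$.
\item[(W4)] $N_n$ is constant, and $Y_2/Y_1$ and $Y_n/Y_{n-1}$ are purely
imaginary.
\end{itemize}
\end{definition}

One should think of $N_k/2$ as the mean energy in nodes $1,\dots,k$. The
next lemma removes the errors of an $\eps$-wave with no accumulation along
the chain.

\begin{lemma}\label{correct}
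Let $\eps$ be small enough in terms of the implied constants. For every
$\eps$-wave there are measurable $2P$-periodic gains $s_k=1+O(\eps)$ and a
$2P$-periodic solution of \eqref{lossless} with $x_k=(1+O(\eps))\re Y_k$.
\end{lemma}

\begin{proof}
We construct the energies $E_k=x_1^2+\dots+x_k^2$ and read off the gains
from them.

Let $y_k=\re Y_k$ and let $Z_k$ be its zero set. By (W1), the argument of
$Y_k$ increases at speed $\nu_k(1+O(\eps))$, and
$\dot m_k=O(\eps\nu_km_k)$. With (W2), this shows that consecutive zeros are
$\asymp1/\nu_k$ apart, and that between them $m_k,\nu_k$ and their
counterparts at the adjacent nodes vary by bounded factors. In particular,
\begin{equation}\label{simple}
|y_k(t)|\asymp m_k\nu_k\dist(t,Z_k).
\end{equation}
Define approximate energies by $\tilde E_0=0$ and
\[
\tilde E_k=\frac{N_k}2+\re\frac{Y_kY_{k+1}}{2\ii\nu_k}.
\]
Then $\tilde E_n$ is constant. Using
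$2y_jy_k=\re(Y_j\overline{Y_k})+\re(Y_jY_k)$ and $m_{k-1}\lesssim m_k$,
properties (W1)--(W3) give
\begin{align}
\tilde E_k-\tilde E_{k-1}&=y_k^2+O(\eps m_k^2),\label{Ediff}\\
\tfrac{d}{dt}\tilde E_k&=2y_ky_{k+1}+O(\eps\nu_km_k^2).\label{Edot}
\end{align}

\emph{Close pairs.} Call $z\in Z_k$ and $z'\in Z_{k+1}$ a close pair if
$|z-z'|\le c_0/\nu_k(z)$, where $c_0$ is a small constant independent of
$\eps$. We claim that a zero $z$ of $y_k$ belongs to at most one close pair.
The spacing of zeros excludes two partners at the same node. Partners at
both adjacent nodes would give, by \eqref{simple},
$|y_{k+1}(z)|+|y_{k-1}(z)|\lesssim c_0\nu_km_k$. This is impossible for
small $c_0$, since (W1) gives
$|y_{k+1}(z)-y_{k-1}(z)|=\nu_km_k(1+O(\eps))$. By (W4), the zeros of $y_1$
and $y_n$ belong to no close pair.

\emph{Values at the zeros.} For $z\in Z_k$, put $H_k(z)=\tilde E_{k-1}(z)$
if $k<n$, and $H_n(z)=\tilde E_n$. There is one exception: for a close pair
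$z\in Z_k$, $z'\in Z_{k+1}$, we set instead
\[
H_{k+1}(z')=H_k(z)+\int_z^{z'}2y_ky_{k+1}\,dt .
\]
By the claim, $H_k(z)$ in this formula is given by the first rule. It
follows from \eqref{Ediff} and \eqref{Edot} that, for $1\le k<n$,
\begin{equation}\label{values}
H_k=\tilde E_k+O(\eps m_k^2)\text{ on }Z_k,\qquad
H_{k+1}=\tilde E_k+O(\eps m_k^2)\text{ on }Z_{k+1}.
\end{equation}
For $k=n-1$ we have used $m_n\lesssim m_{n-1}$, which follows from (W1) at
node $n$.

\emph{Exact energies.} Put $E_0=0$ and $E_n=\tilde E_n$. For $1\le k<n$, let
$E_k=H_k$ on $Z_k$ and $E_k=H_{k+1}$ on $Z_{k+1}$. A common point of the two
sets is a close pair, so these values agree there. On each interval $I$
between consecutive points of $Z_k\cup Z_{k+1}$, interpolate by requiring
\[
\dot E_k=2\sigma_ky_ky_{k+1},\qquad \sigma_k\text{ constant on }I .
\]
If the endpoints of $I$ form a close pair, then $\sigma_k=1$. Otherwise $I$
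has length $\asymp1/\nu_k$, so \eqref{simple} gives
$|\int_Iy_ky_{k+1}|\asymp m_km_{k+1}/\nu_k\asymp m_k^2$. Then
\eqref{Edot} and \eqref{values} give $\sigma_k=1+O(\eps)$.

\emph{The solution.} For $1\le k\le n$, the function $Q_k=E_k-E_{k-1}$
vanishes on $Z_k$. By (W1) and (W2),
\[
\dot Q_k=2y_k(\sigma_ky_{k+1}-\sigma_{k-1}y_{k-1})
=2y_k\dot y_k+O(\eps\nu_km_k|y_k|).
\]
Integrating from the nearest zero and using \eqref{simple}, we find
$Q_k=g_k^2y_k^2$ with $g_k=1+O(\eps)$. Set $x_k=g_ky_k$ and
$s_k=\sigma_k/(g_kg_{k+1})$. Outside a discrete set of times,
\[
2x_k\dot x_k=\dot Q_k=2x_k(s_kx_{k+1}-s_{k-1}x_{k-1})
\]
and $x_k\ne0$, so \eqref{lossless} holds there. Since $x$ is continuous, it
is a Lipschitz solution. Every step respects the period.
\end{proof}

\subsection{A wave whose frequency rises along the chain.}

\begin{lemma}\label{wave}
Let $\ell$ be a large integer, $\eps=1/\ell$ and $\gamma=\ell^{-15}$. For
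all $n\ge n_0(\ell)$ there is an $\eps$-wave, with absolute implied
constants and $P\le n$, and an index $n_1$, such that $m_1$ and $m_{n_1}$
are constant in time and $m_1\le n^{-\gamma n/6}m_{n_1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: layout.} Put $W=\ell^6$, $L=\ell^7$ and
$\omega_0=2\cosh(1/W)$. Let $P$ be the least multiple of $\pi/\omega_0$
above $n^{1/4}$, and put $\omega_j=\omega_0+j\pi/P$. Each
$e^{\ii\omega_jt}$ is then $2P$-periodic. Let $J$ be the largest index with
$\omega_J\le\omega_0(P/W)^\gamma$.

Starting from node $n$, divide the chain into a \emph{head} of $L$ nodes,
\emph{stages} $0,\dots,J-1$, and a \emph{tail} formed by the remaining nodes
$1,\dots,n_1$. In each stage we use a shifted index
$\kappa=k-\text{const}$, running over the points of $\mathbb Z+\frac12$ with
$|\kappa|<P+2$. In the head and the tail we take $\kappa=k$. Since
$J\lesssim P^{1+\gamma}$, we have $n_1=n-o(n)$.

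In each block, and for $|t|\le P$, we modulate \eqref{plane} as follows:
\[
Y_k=C\,\ii^ke^{\Phi}V,\qquad \Phi=\kappa\mu+\ii\nu t,\qquad
\nu_k=\nu=2\cosh\mu,\quad\mu>0 .
\]
Here $C\neq0$ is a constant of the block, while $\nu$ and $V$ depend on
$(\kappa,t)$. We write $\mu_k$ and $V_k$ for the values at node $k$. In the
head, $\nu=\omega_0$ and $V=\min\{1,(n+1-k)/\ell\}$. In the tail,
$\nu=\omega_J$ and $V=1$.

\emph{Step 2: lowering the frequency.} In stage $j$ we take
\[
\nu=\min\{\omega_j,\ \omega_0r^\gamma\},\qquad
r=\max\big\{1,\ |\kappa|/W,\ (|t|/W)^{1/(1-\gamma)}\big\}.
\]
Thus $\mu\ge1/W$, with equality when $|\kappa|,|t|\le W$. Also
$\nu=\omega_j$ when $|\kappa|\ge P$ or $|t|=P$.

Regard $\kappa$ as a real variable. Where $\partial_\kappa\nu\ne0$, we have
$|\kappa|\ge W$, $\nu|t|\le\omega_0|\kappa|$ and
$|\partial_\kappa\log\nu|=\gamma/|\kappa|$. Where $\partial_t\nu\ne0$, we
have $\nu|t|=\omega_0Wr\ge\max\{W,|\kappa|\}$ and
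$|\partial_t\log\nu|\le2\gamma/|t|$. Hence
\begin{equation}\label{slownu}
|\partial_\kappa\log\nu|+\nu^{-1}|\partial_t\log\nu|
\lesssim\frac{\gamma}{1+|\kappa|+\nu|t|}.
\end{equation}
Since $d\mu/d\log\nu=\coth\mu\le2W$ and $\gamma W=\ell^{-9}$, we obtain
\begin{equation}\label{slowPhi}
\partial_\kappa\Phi=\mu+O(\ell^{-9}),\qquad
\partial_t\Phi=\ii\nu+O(\ell^{-9}\nu),\qquad
\partial_\kappa\mu=O(\ell^{-9}).
\end{equation}

\emph{Step 3: inserting one oscillation.} Let $\vartheta(q)$ be $\pi(1+q)$
truncated to $[0,2\pi]$. Fix, independently of all parameters, a Lipschitz
map $v:\mathbb R^2\to\mathbb C$ that vanishes only at the origin and
satisfies
\[
v(p,q)=\begin{cases}
p-\ii q&\text{if }p^2+q^2\le1/4,\\
e^{\ii\vartheta(q)}&\text{if }p\le-1,\\
1&\text{if }p\ge1\text{ or }|q|\ge1.
\end{cases}
\]
It exists because the prescribed values have winding number $-1$ both on the
circle of radius $1/2$ and on the boundary of $[-1,1]^2$. In each stage, put
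$p=\kappa/\ell$ and $q=t/\ell^4$. Take $V=v(p,q)$ for $p\ge-1$, and
\[
V=\exp\big(\ii(1-u)\vartheta(q)+\ii u\,\vartheta(t/P)\big),
\qquad u=\min\{1,-1-p\},
\]
for $p\le-1$. Then $V=1$ at $t=\pm P$, so every $Y_k$ extends periodically.
In all blocks,
\begin{equation}\label{Vbounds}
\ell^{-1}\lesssim|V_k|\lesssim1,\qquad
|V_{k+1}-V_k|\lesssim\ell^{-1},\qquad |\dot V_k|\lesssim\ell^{-4}.
\end{equation}
In a stage, the lower bound holds because $|\kappa|\ge1/2$.

At the highest node of stage $j$, the function $Y_k$ is a constant multiple
of $e^{\ii\omega_jt}$. At its lowest node $V=-e^{\ii\pi t/P}$, so $Y_k$ is a
constant multiple of $e^{\ii\omega_{j+1}t}$. We can therefore choose the
constants $C$ so that $Y_{k+1}=\ii e^{\mu_k}Y_k$ across every junction of
two blocks. There $\nu$ and $\mu$ change by $O(W/P)$, which is
$O(\ell^{-9})$ for large $n$. By \eqref{slowPhi}, the amplitudes
$h_k=|Ce^\Phi|$ satisfy
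\begin{equation}\label{growth}
h_{k+1}\asymp\nu_kh_k,\qquad h_{k+1}\ge e^{1/(2W)}h_k
\end{equation}
along the whole chain.

\emph{Step 4: properties (W1) and (W2).} The statements about $\dot Y_k$,
$\dot\nu_k$ and $\nu_{k+1}$ follow from \eqref{slownu}--\eqref{Vbounds}. For
the others, call $(k,t)$ \emph{exceptional} if it lies in a stage with
$p^2+q^2\le1/16$, or if $n+1-k<\ell$.

At a nonexceptional point $|V_k|\asymp1$. Hence
\begin{equation}\label{ordinary}
Y_{k\pm1}=\pm\ii e^{\pm\mu_k}Y_k(1+O(\eps))
\end{equation}
whenever node $k\pm1$ exists, and the remaining statements follow. For
$k=1$, the missing term is harmless because $e^{-2\mu_1}\le\eps$ for large
$n$.

At an exceptional point, $\mu=1/W$ at the neighboring nodes too,
$V_{k+1}+V_{k-1}=2V_k$, and $|V_{k\pm1}|\le3|V_k|$. This includes $k=n$,
with $V_{n+1}=0$. Therefore
\[
Y_{k+1}-Y_{k-1}
=\ii Y_k\,\frac{e^{1/W}V_{k+1}+e^{-1/W}V_{k-1}}{V_k}
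=\ii\omega_0Y_k(1+O(1/W)).
\]
For $k<n$ we also have $|V_{k+1}|\ge|V_k|/3$, so $m_{k+1}\asymp\nu_km_k$.

\emph{Step 5: properties (W3) and (W4).} Fix a smooth function $\chi$
supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. With $m_j=0$
for $j\le0$, define
\[
N_k=F_k+\sum_{k-L<j\le k}m_j^2,\qquad
F_k=-|C|^2\ell^3q^2\chi(q)\chi(\kappa/W)
\]
in the stages, and use the same formula with $F_k=0$ in the head and the
tail. The term $F_k$ stores the energy that flows through the dislocation.
For $|\kappa|\le W+1$ and $|q|\le1$ we have $h_k\asymp|C|$, and hence
$m_k^2\gtrsim|C|^2\ell^{-2}$.

Property (W4) holds because $m_j$ is constant in the head, and because $V$
is real in the head and the tail. The difference $F_k-F_{k-1}$ vanishes
outside the region just described, and inside it is
$O(|C|^2\ell^3/W)=O(\eps m_k^2)$. By \eqref{Vbounds} and \eqref{growth},
$m_{k-L}^2\lesssim\ell^2e^{-\ell}m_k^2\lesssim\eps m_k^2$. This proves the
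first half of (W3).

For the second half, \eqref{slowPhi} gives
\[
\tfrac{d}{dt}m_j^2=O(\ell^{-9}\nu_jh_j^2)+h_j^2\,\tfrac{d}{dt}|V_j|^2 .
\]
By \eqref{growth}, $\sum_{j\le k}\nu_jh_j^2\lesssim Wh_kh_{k+1}$. The last
term is $O(\ell^{-4}h_j^2)$, and for large $n$ it is nonzero for at most
$2\ell$ of any $L$ consecutive indices. So the sum in $N_k$ has derivative
$O(\ell^{-3}h_kh_{k+1})=O(\eps m_km_{k+1})$. It remains to show that
\[
\dot F_k=2\re(Y_k\overline{Y_{k+1}})+O(\eps m_km_{k+1}).
\]
At a nonexceptional point, both $\dot F_k$ and
$\re(Y_k\overline{Y_{k+1}})$ are $O(\eps m_km_{k+1})$, by
$\dot F_k=O(|C|^2/\ell)$ and by \eqref{ordinary}. At an exceptional point of
the head, both vanish. At an exceptional point of a stage, $V_k=p-\ii q$ and
$V_{k+1}=V_k+1/\ell$, so
\[
2\re(Y_k\overline{Y_{k+1}})=-2|C|^2e^{(2\kappa+1)/W}q/\ell,\qquad
\dot F_k=-2|C|^2q/\ell .
\]
These differ by $O(|C|^2/W)=O(\eps m_km_{k+1})$, as required.

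Finally, in the tail $m_{k+1}/m_k=e^\mu\ge\omega_J/2\ge n^{\gamma/5}$ for
large $n$. Since $n_1=n-o(n)$, the bound on $m_1$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Apply Lemma~\ref{correct} to the wave of Lemma~\ref{wave}, with $\ell$ so
large that the gains $1+O(1/\ell)$ lie in $[1/K,K]$. The constant $|x|$ is
at least $\max_t|x_{n_1}(t)|$, so $|x_1|/|x|\le\xi:=2n^{-\gamma n/6}$. For
large $n$, Lemma~\ref{damp} gives a system with rate at most
$4n\xi\le n^{-\gamma n/7}$.
\end{proof}

\section{Discussion and extensions}

\subsection{The slowdown needs an intermediate time scale.}

Let $A(t)$ be the periodic matrix of Theorem~\ref{main}(c). Every frozen
matrix $A(t_0)$ satisfies (i) and (ii), and so does the time average of $A$.
By part (b), all their eigenvalues have real part at most $-(3K)^{-4n}$. For
fixed $n$, the standard theorems on slow variation and averaging
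\cite{khalil} then show that $\dot x=A(\beta t)x$ has rate at least
$\frac12(3K)^{-4n}$ whenever $\beta>0$ is small enough or large enough.
Example 4 of \cite{as} shows a similar dependence on time scales, caused by
a varying asymmetry. In our chains the asymmetries are constant.

\subsection{Branched feedback chains.}

A single long undamped branch is enough to slow down a network. Consider a
linear feedback chain on a tree with $N\le e^n$ nodes, with unit
asymmetries, constant gains of size at most $K$ and constant nonpositive
self-loops. Suppose that it contains a path of $n$ nodes without self-loops,
attached to the rest by one feedback loop at its first node. Give this path
the periodic gains built above, and extend the unit solution by zero to the
other nodes. The equations of the network then hold with an error of norm at
most $K\xi$. For large $n$, the proof of Lemma~\ref{damp} bounds the rate by
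$4NK\xi\le n^{-cn}$, no matter how strongly the other nodes are damped.

\subsection{Chains of modules.}

Now let $x_k\in\mathbb R^d$, as in \cite[Sec.~IV-C]{as} with identity
metrics. Let $\mathcal C_n^d(K)$ be the class of systems \eqref{system}
whose Jacobian blocks have norm at most $K$ and satisfy
\[
A_{k,k+1}=-A_{k+1,k}^\T=S_k,\quad S_k+S_k^\T\succeq\tfrac2KI,\quad
A_{kk}+A_{kk}^\T\preceq0,\quad A_{11}+A_{11}^\T\preceq-\tfrac2KI .
\]
Rolle's theorem no longer applies, and the answer changes.

\begin{theorem}
For $K>1$ and $d\ge4$, the infimum of the rates in $\mathcal C_n^d(K)$ is
$e^{-\Theta(n^2)}$ as $n\to\infty$. The lower bound holds for every $d$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The constraints are convex, so they hold for the
averaged Jacobian. For a nonzero difference $\delta$ of trajectories, let
$\rho_k=\max_{j\le k}\max_{[0,1]}|\delta_j|$ and $\rho_{n+1}=\rho_n$.
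Integrate equation $k<n$ over an interval of length $h\le1$ in $[0,1]$ that
contains $t$. Since $|\dot\delta_{k+1}|\le3K\rho_{k+2}$, we get
\[
\frac hK|\delta_{k+1}(t)|
\le\Big|\Big(\int S_k\Big)\delta_{k+1}(t)\Big|
\le4K\rho_k+3K^2h^2\rho_{k+2}.
\]
Letting $h\to0$ shows that $\rho_k=0$ would imply $\rho_{k+1}=0$, so all
$\rho_k$ are positive. The choice $h=(\rho_k/\rho_{k+2})^{1/2}$ gives
$\rho_{k+1}/\rho_k\le49K^6\rho_{k+2}/\rho_{k+1}$. Hence
$\rho_n\le(7K^3)^{n^2}\rho_1$. Moreover $|\delta_1|\ge\rho_1/2$ on an
interval of length $\rho_1/(6K\rho_n)$, and $|\delta(0)|^2\le n\rho_n^2$. As
in \eqref{energy}, at least a fraction $e^{-O(n^2)}$ of $|\delta|^2$ is lost
in each unit of time.

\emph{Upper bound.} It suffices to treat $d=4$, giving any further
coordinates unit gains. Identify $\mathbb R^4$ with $\mathbb C^2$, and let
$\mathbf e_j$ be its first basis vector for odd $j$ and its second for even
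$j$. In the spirit of \cite{plis,meshkov}, we hand the signal from one wave
to a faster one. Let $\eps=1/\ell$ with $\ell$ a large integer. Let
$\omega_j$ be the multiple of $\eps$ nearest to $2\cosh(\eps(j-1))$. Put
\[
\mu_k=\eps^2(n-1-k),\qquad h_1=1,\quad h_{k+1}=e^{\mu_k}h_k,\qquad
\psi_{j,k}=\max\{0,\,1-|(n+1-k)/\ell-j|\},
\]
and define the $2\pi\ell$-periodic functions
\[
x_k=\ii^kh_k\sum_{j\ge1}\psi_{j,k}\,e^{\ii\omega_jt}\,\mathbf e_j,
\qquad k=1,\dots,n.
\]
The residual $R_k=\dot x_k-x_{k+1}+x_{k-1}$ equals
\[
\ii^{k+1}h_k\sum_{j\geq1}
\big(\omega_j\psi_{j,k}-e^{\mu_k}\psi_{j,k+1}
-e^{-\mu_{k-1}}\psi_{j,k-1}\big)e^{\ii\omega_jt}\mathbf e_j ,
\]
with the last term absent for $k=1$. We have $R_n=0$, because $\omega_1=2$
and $\mu_{n-1}=0$.

At most three indices $j$ contribute to $R_k$, and each has
$\omega_j=2\cosh\mu_k\,(1+O(\eps))$. If $n+1-k\ge\ell$ and $n$ is large, the
brackets are $O(\eps e^{\mu_k})$ and $|x_{k+1}|\asymp h_{k+1}$. If
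$2\le n+1-k<\ell$, only $j=1$ contributes, and $\psi_{1,k}$ is affine in
$k$, so the bracket is $O(\eps\psi_{1,k+1})$. In both cases
$|R_k|=O(\eps|x_{k+1}|)$.

In a complex coordinate where $x_k$ is nonzero, only one $j$ contributes,
and there $R_k$ is an imaginary multiple of $x_k$. So $R_k\perp x_k$ in
$\mathbb R^4$. The real matrices
\[
S_k=I+R_kx_{k+1}^\T/|x_{k+1}|^2=I+O(\eps)
\]
therefore satisfy $S_kx_{k+1}=x_{k+1}+R_k$ and $S_k^\T x_k=x_k$. Thus
$\dot x_k=S_kx_{k+1}-S_{k-1}^\T x_{k-1}$ holds exactly, and
$|x_1|/|x|\le\ell e^{-\eps^2(n-1)(n-2)/2}$. Fix $\ell$ large in terms of
$K$. The proof of Lemma~\ref{damp}, in dimension $4n$ and with $A_{11}=-I$,
completes the argument.
\end{proof}

\section{Concluding remarks}

For a line of nodes with constant asymmetries and gains between fixed
positive bounds, damping at one end guarantees contraction. The logarithm of
the worst relaxation time is at most of order $n$ without time variation. It
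is of order $n\log n$ with time variation, and of order $n^2$ for
time-varying modules of dimension at least four.

These statements are asymptotic. Our exponent $c$ is very small, of order
$(K-1)^{15}$ as $K\to1$, and we have not determined the sharp constant in
front of $n\log n$. The slow examples use signals of higher and higher
frequency as $n$ grows, and we do not know the worst rate under a fixed
bound on $|\dot s_k|$. Modules of dimension two or three, and lower bounds
for general trees, also remain open.

\begin{thebibliography}{99}

\bibitem{quirk} J. Quirk and R. Ruppert, ``Qualitative economics and the
stability of equilibrium,'' \emph{Rev. Econ. Stud.}, vol. 32, 1965.

\bibitem{jkv} C. Jeffries, V. Klee, and P. van den Driessche, ``When is a
matrix sign stable?'' \emph{Canad. J. Math.}, vol. 29, 1977.

\bibitem{ls} W. Lohmiller and J.-J. Slotine, ``On contraction analysis for
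non-linear systems,'' \emph{Automatica}, vol. 34, 1998.

\bibitem{as} M. T. Angulo and J.-J. Slotine, ``Qualitative stability of
nonlinear networked systems,'' arXiv:1603.06483, 2016.

\bibitem{samson} C. Samson, ``Control of chained systems: application to
path following and time-varying point-stabilization of mobile robots,''
\emph{IEEE Trans. Automat. Control}, vol. 40, 1995.

\bibitem{loria} A. Lor\'ia, E. Panteley, and K. Melhem, ``UGAS of
skew-symmetric time-varying systems: application to stabilization of chained
form systems,'' \emph{Eur. J. Control}, vol. 8, 2002.

\bibitem{morgan} A. P. Morgan and K. S. Narendra, ``On the stability of
nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric
matrix $B(t)$,'' \emph{SIAM J. Control Optim.}, vol. 15, 1977.

\bibitem{reissig} G. Reissig, C. Hartung, and F. Svaricek, ``Strong
structural controllability and observability of linear time-varying
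systems,'' arXiv:1306.1486.

\bibitem{koerts} F. Koerts, M. B\"urger, A. van der Schaft, and C. De
Persis, ``Topological and graph-coloring conditions on the
parameter-independent stability of second-order networked systems,''
arXiv:1709.02629.

\bibitem{becker} S. Becker and A. Menegaki, ``The optimal spectral gap for
regular and disordered harmonic networks of oscillators,'' \emph{J. Funct.
Anal.}, vol. 282, 2022.

\bibitem{jaming} P. Jaming, Yu. Lyubarskii, E. Malinnikova, and K.-M.
Perfekt, ``Uniqueness for discrete Schr\"odinger evolutions,'' \emph{Rev.
Mat. Iberoam.}, vol. 34, 2018.

\bibitem{plis} A. Pli\'s, ``On non-uniqueness in Cauchy problem for an
elliptic second order differential equation,'' \emph{Bull. Acad. Polon.
Sci.}, vol. 11, 1963.

\bibitem{meshkov} V. Z. Meshkov, ``On the possible rate of decay at infinity
of solutions of second order partial differential equations,'' \emph{Mat.
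Sb.}, vol. 182, 1991.

\bibitem{nye} J. F. Nye and M. V. Berry, ``Dislocations in wave trains,''
\emph{Proc. Roy. Soc. London A}, vol. 336, 1974.

\bibitem{polya} G. P\'olya, ``On the mean-value theorem corresponding to a
given linear homogeneous differential equation,'' \emph{Trans. Amer. Math.
Soc.}, vol. 24, 1922.

\bibitem{ccw} A. Carbery, M. Christ, and J. Wright, ``Multidimensional van
der Corput and sublevel set estimates,'' \emph{J. Amer. Math. Soc.},
vol. 12, 1999.

\bibitem{ds} E. B. Davies and B. Simon, ``Eigenvalue estimates for
non-normal matrices and the zeros of random orthogonal polynomials on the
unit circle,'' \emph{J. Approx. Theory}, vol. 141, 2006; arXiv:math/0603098.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice
Hall, 2002.

\end{thebibliography}
\end{document}
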